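# A Short Exchange Proof for the Pseudo Primal-Dual Integer Programming Algorithm

Claude

*Autonomous unpublished manuscript*

Glover showed that a major iteration of his Pseudo Primal-Dual Algorithm, started from an all-integer, lexicographically dual feasible matrix, restores dual feasibility in a bounded number of pivots and advances at least as far as a dual simplex pivot on the same row. We derive both conclusions from one inequality, proved by the greedy exchange for the continuous knapsack problem. Finite convergence follows when the problem has a feasible integer solution and the least-index row rule is used periodically. An example shows that the algorithm can run forever on a problem with no integer solution.

Key Words: All-integer algorithm, dual simplex method, exchange argument, integer programming.

## 1. Introduction

A major iteration of Glover's algorithm [3] makes one dual pivot on a Gomory cut [5]. It then repairs dual feasibility by pivots like those of Young's primal method [6], taking every cut from the same source row. The main theorem of [3], Theorem 6, says that the resulting lexicographic decrease in the constant column is at least that of a dual simplex pivot. Its proof passes through an invariance lemma, two invariants of the columns, monotonicity of the successive pivot ratios, and a sum over all the pivots.

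We argue with points instead of columns. Discard every constraint except the source row and the nonnegativity of the current nonbasic variables. The dual simplex pivot finds the best point of this relaxation, and we show that no pivot of the major iteration admits a better one. After each pivot the constant column lies in the relaxation, and the theorem follows.

The exchange we use is the classical one behind Dantzig's solution of the continuous knapsack problem [2]. The closest work after [3] concerns primal algorithms. Glover [4] and Young [7] select columns by ratios to a reference row, and Arnold and Bellmore [1] bound the objective through related linear programs. I know of no earlier proof of Glover's theorem by the present route, although my detailed comparison is with [3] alone. No result of these papers is assumed below.

## 2. Description of the Problem

Let $A=(A_0,A_1,\ldots,A_n)=(a_{ij})$ be an integer matrix with rows $i=0,\ldots,m$. For real $t_0,\ldots,t_n$, define $X=(x_0,\ldots,x_m)$ by

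$$X=t_0A_0-\sum_{j=1}^n t_jA_j. \tag{1}$$

The problem is to maximize $x_0$ when $t_0=1$ and $x_1,\ldots,x_m$ are nonnegative integers. We carry the variable $t_0$ so that one statement can cover both points ($t_0=1$) and directions ($t_0=0$). Initially the last $n$ equations read $x_{m-n+j}=t_j$, so $A_1,\ldots,A_n$ are linearly independent.

The symbols $\prec$ and $\preceq$ denote lexicographic order. We call $A$ *dual feasible* if $A_j\succ0$ for all $j\ge1$. Given a source row $r$, we write $A_j^*=A_j/a_{rj}$ whenever $a_{rj}\ne0$.

## 3. The Dual Simplex Pivot and the All-Integer Pivot

Suppose that $A$ is dual feasible, that $a_{r0}<0$, and that $a_{rj}<0$ for some $j\ge1$. The dual simplex method chooses the column $u$ for which

$$A_u^*=\operatorname{lexmax}\{A_j^*: j\ge1,\ a_{rj}<0\}, \tag{2}$$

and replaces $A_0$ by

$$D=A_0-a_{r0}A_u^*. \tag{3}$$

Since $A_u^*\prec0$, we have $D\prec A_0$.

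An *all-integer pivot* can be made in any matrix, dual feasible or not, on any column $w\ge1$ with $a_{rw}\neq0$. Put $\lambda=|a_{rw}|$ and $q_j=\lfloor a_{rj}/\lambda\rfloor$ for $j=0,\ldots,n$, so that $q_w=\pm1$. The pivot replaces $t_w$ by Gomory's cut variable and keeps the other variables:

$$\bar t_w=q_0t_0-\sum_{j=1}^n q_jt_j,\qquad \bar t_j=t_j\quad(j\ne w). \tag{4}$$

This change of variables is invertible. In the new variables the same $X$ has the form (1), with the integer columns

$$\bar A_w=-q_wA_w,\qquad \bar A_j=A_j+q_j\bar A_w\quad(j\ne w).$$

Columns $1,\ldots,n$ remain independent, so none is zero and no two ratios $A_j^*$ tie. The source row is replaced by its remainders on division by $\lambda$, as Young and Glover observed (see [3, Theorem 2]):

$$\bar a_{rw}=-\lambda,\qquad 0\le\bar a_{rj}<\lambda\quad(j\ne w,\text{ including }j=0). \tag{5}$$

## 4. The Pseudo Primal-Dual Algorithm

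The algorithm of [3] starts from an all-integer dual feasible matrix and uses only all-integer pivots.

STAGE 1

1. If $a_{i0}\ge0$ for all $i\ge1$, stop and report $X=A_0$ as optimal. Otherwise choose $r\ge1$ with $a_{r0}<0$.
2. If $a_{rj}\ge0$ for all $j\ge1$, stop and report infeasibility. Otherwise pivot on the column $u$ of (2).

STAGE 2

3. As long as $A$ is not dual feasible, keep the same $r$ and pivot on the column $s$ for which
$$A_s^*=\operatorname{lexmin}\{A_j^*: j\ge1,\ a_{rj}>0\}. \tag{6}$$
4. Return to instruction 1.

One pass through both stages is a *major iteration*.

### Theorems and Proofs

Part (a) below contains Theorem 6 of [3]. Part (b) contains its Theorem 3, with the refinements in its footnote 11.

**THEOREM 1:** *Let a major iteration start from an all-integer dual feasible matrix, and compute $a_{ru}$ and $D$ from that matrix by (2) and (3).*

*(a) After every pivot of the major iteration, $A_0\preceq D$. Thus the lexicographic decrease in $A_0$ is at least that of the dual simplex pivot on row $r$.*

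*(b) The column $s$ exists whenever Stage 2 calls for it. If the first Stage 2 pivot has $a_{rs}=\delta$ and $\gcd(a_{r1},\ldots,a_{rn})=g$, then $\delta<-a_{ru}$, and dual feasibility is restored after at most $\delta/g$ pivots of Stage 2.*

**PROOF:** We show by induction that every matrix produced in the major iteration has the following property, for real $t_j$:

$$t_0,t_1,\ldots,t_n\ge0\ \text{ and }\ x_r\ge0\quad\Longrightarrow\quad X\preceq t_0D. \tag{7}$$

By (4), a pivot on column $w$ changes no variable except $t_w$. To prove (7) after the pivot, it is therefore enough to work in the matrix *before* the pivot and deduce $X\preceq t_0D$ from

$$t_j\ge0\ \ (j\ne w),\qquad x_r\ge0. \tag{8}$$

*Stage 1* ($w=u$). Multiplying row $r$ of (1) by $A_u^*$ and subtracting from (1) gives the usual dual simplex tableau

$$X=t_0D+x_rA_u^*-\sum_{j\ne0,u}t_j\,(A_j-a_{rj}A_u^*).$$

Here $A_u^*\prec0$. Each vector in parentheses is $\succeq0$, by (2) if $a_{rj}<0$ and by $A_j\succ0$ if $a_{rj}\ge0$. Hence (8) gives $X\preceq t_0D$.

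*Stage 2* ($w=s$). The current matrix satisfies (7), has $a_{r0}\ge0$ by (5), and has a column $A_k\prec0$ with $k\ge1$. We must have $a_{rk}>0$, since otherwise (7), with $t_k=1$ and all other $t_j=0$, would give $-A_k\preceq0$. Thus $s$ exists, and $A_s\prec0$ because $A_s^*\preceq A_k^*\prec0$.

Now take values satisfying (8) and alter them in two steps.

(i) For each $j\ne0,s$ with $a_{rj}>0$, add $t_ja_{rj}/a_{rs}$ to $t_s$ and set $t_j$ to zero. This leaves $x_r$ unchanged. It adds to $X$ the vector $t_ja_{rj}(A_j^*-A_s^*)$, which is $\succeq0$ by (6).

(ii) If $t_s$ is now negative, set it to zero. This adds $t_sA_s\succ0$ to $X$. Afterwards $t_j=0$ for every $j\ge1$ with $a_{rj}>0$, so $x_r\ge t_0a_{r0}\ge0$.

The altered values satisfy the hypothesis of (7), with the same $t_0$. The vector $X'$ they define therefore satisfies $X\preceq X'\preceq t_0D$. This completes the induction.

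For (a), apply (7) with $t_0=1$ and all other $t_j=0$, which is allowed because $a_{r0}\ge0$ by (5).

For the count in (b), note that by (5) each $\lambda$ is smaller than the one before. Thus $\delta<-a_{ru}$, and the values of $\lambda$ in Stage 2 are decreasing positive multiples of $g$, beginning with $\delta$. There are at most $\delta/g$ of them. Since another pivot is available whenever $A$ is not dual feasible, the last matrix is dual feasible. ∎

Convergence of the whole algorithm now follows by Gomory's lexicographic argument [5], which we give in full. In [3] finiteness is asserted without an explicit feasibility assumption. Example 2 shows that some such assumption is needed.

**THEOREM 2:** *Suppose that instruction 1 periodically chooses the least $r\ge1$ with $a_{r0}<0$. Then either the algorithm stops with a correct report, or $a_{00}\to-\infty$ and the problem has no feasible integer solution. In particular, a problem with a feasible integer solution is solved in finitely many pivots.*

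**PROOF:** Set $t_0=1$. A feasible integer solution $X$ has nonnegative integer coordinates $t_j$ in the initial matrix. Each pivot preserves this property: $\bar t_w$ is an integer by (4), and (5) gives

$$0\le x_r\le\bar a_{r0}+\lambda\bar t_w<\lambda(1+\bar t_w),$$

so $\bar t_w\ge0$. Consequently $X\preceq A_0$ at every visit to instruction 1. If the algorithm stops there, $A_0$ is itself feasible and hence optimal. If it stops at instruction 2, a feasible $X$ would have $x_r\le a_{r0}<0$, so there is none.

Suppose it never stops. By Theorem 1, instruction 1 is visited infinitely often, and the integer vectors $A_0$ at these visits strictly decrease lexicographically. Let $k$ be the least index for which $a_{k0}$ is not eventually constant. From some visit on, none of $a_{00},\ldots,a_{k0}$ increases, and $a_{k0}\to-\infty$.

If $k\ge1$, a sufficiently late use of the least-index rule chooses some $r\le k$. By (5), that major iteration raises $a_{r0}$ from a negative to a nonnegative value, a contradiction. Hence $k=0$ and $a_{00}\to-\infty$. No $X$ can then satisfy $X\preceq A_0$ at every visit, so the problem is infeasible. ∎

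## 5. Example Problems and Comments

The proof of Theorem 1 never compares ratios from different matrices and never sums over pivots. Its exchange leaves the variables $t_j$ with $a_{rj}\le0$ untouched. The induction uses only two facts about the cut: it replaces the variable $t_w$ alone, and it leaves $a_{r0}\ge0$. This is why Lemma 1, Theorem 1, Corollaries 1 and 2, and the summation (11)–(15) of [3] are not needed.

**EXAMPLE 1:** The second example problem of [3] has the following objective row and source row.

| | $1$ | $-t_1$ | $-t_2$ | $-t_3$ | $-t_4$ | $-t_5$ |
|---|---|---|---|---|---|---|
| $x_0$ | 0 | 3 | 5 | 9 | 7 | 13 |
| $x_1$ | −398 | −6 | −15 | −36 | −23 | −41 |

The dual simplex pivot gives $x_0=-99\tfrac12$. The major iteration takes four pivots. The last line below shows the maximum of $x_0$ after each pivot, subject to $t_0=1$, $t_j\ge0$ and $x_1\ge0$. As the exchange argument predicts, it never rises.

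| Pivot | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\lambda$ | 36 | 30 | 21 | 12 |
| $a_{00}$ | −108 | −102 | −102 | −102 |
| Maximum of $x_0$ | $-101\tfrac15$ | $-101\tfrac5{21}$ | $-101\tfrac13$ | −102 |

**EXAMPLE 2:** The infinite run allowed by Theorem 2 does occur. Take the following matrix, together with the rows $x_{3+j}=t_j$ for $j=1,2,3$.

| | $1$ | $-t_1$ | $-t_2$ | $-t_3$ |
|---|---|---|---|---|
| $x_0$ | 0 | 1 | 1 | 1 |
| $x_1$ | −1 | −2 | 1 | 1 |
| $x_2$ | 0 | 1 | −2 | 1 |
| $x_3$ | 1 | 1 | 1 | −2 |

If $r\in\{1,2,3\}$ and $a_{r0}=-1$, then $u=r$, $\lambda=2$, $q_0=-1$, and $q_j=0$ for $j\ne0,r$. The pivot replaces $A_0$ by $A_0-A_r$ and changes no other column, so Stage 2 is empty. The entries $(a_{10},a_{20},a_{30})$ therefore cycle:

$$(-1,0,1)\to(1,-1,0)\to(0,1,-1)\to(-1,0,1).$$

The entries $a_{40},a_{50},a_{60}$ stay nonnegative. Every choice of $r$ is thus forced, and the algorithm never stops. By Theorem 2 the problem has no integer solution, although $(t_1,t_2,t_3)=(\tfrac23,\tfrac13,0)$ is a fractional one.

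If every feasible integer solution is known to satisfy $x_0\ge L$, one may report infeasibility at instruction 1 as soon as $a_{00}<L$. With this test and the periodic least-index rule, Theorem 2 gives termination on infeasible problems as well.

## 6. References

[1] Arnold, L. R., and Bellmore, M., A bounding minimization problem for primal integer programming, Operations Research **22**, 383–392 (1974).

[2] Dantzig, G. B., Discrete-variable extremum problems, Operations Research **5**, 266 (1957).

[3] Glover, F., A pseudo primal-dual integer programming algorithm, J. Res. NBS **71B** (Math. and Math. Phys.), No. 4 (1967).

[4] Glover, F., A new foundation for a simplified primal integer programming algorithm, Operations Research **16**, 727 (1968).

[5] Gomory, R. E., An all-integer integer programming algorithm, in Industrial Scheduling, J. F. Muth and G. L. Thompson, Eds., 193–206 (Prentice-Hall, 1963).

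[6] Young, R. D., A primal (all-integer) integer programming algorithm, J. Res. NBS **69B** (Math. and Math. Phys.), No. 3, 213 (1965).

[7] Young, R. D., A simplified primal (all-integer) integer programming algorithm, Operations Research **16**, 750 (1968).
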